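\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Ch}{\mathsf{U}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator*{\argmin}{argmin}

\title{The Optimal Error of SRHT-Preconditioned First-Order Methods\\ at Every Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze first-order methods for an $n\times d$ least-squares problem, preconditioned by one subsampled randomized Hadamard transform (SRHT) with sketch size $m$. Lacotte and Pilanci showed that the optimal error after $t$ iterations is of order $\rho_h^t$, where $\rho_h=\frac{d(n-m)}{m(n-d)}$, when $t$ is fixed and $d,m,n$ grow proportionally. We determine the optimal error at all iterations $t<d$, in finite samples, and with no upper bound on $m/d$ or $n/m$. Up to a factor $e^{O(1)+o(t)}$, it equals
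\[
\Phi_t=\binom{n}{d-t}\binom{n}{m+t}\Big/\left[\binom{n}{d}\binom{n}{m}\right].
\]
Preconditioned conjugate gradients achieves this error on every problem with high probability. After a superpolynomially small random perturbation of any problem, no first-order method does better. The curve $\Phi_t$ is superlinear, whereas the algorithm of Lacotte and Pilanci keeps the rate $\rho_h$ at all times. For a polynomial number of initial iterations we also find the optimal error, with its exact constant, on every unperturbed problem.
\end{abstract}

\section{Introduction}

Given $A\in\R^{n\times d}$ of rank $d$ and $b\in\R^n$, consider the least-squares problem
\begin{align}
x^*:=\argmin_{x\in\R^d}\Big\{f(x):=\tfrac12\|Ax-b\|^2\Big\}.
\end{align}
The Hessian sketch~\cite{PW} replaces $A^\top A$ by $H_S=A^\top S^\top SA$, where $S$ is a random matrix with few rows. A preconditioned first-order method is any method whose iterates satisfy
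\begin{align}\label{eq:class}
x_t\in x_0+H_S^{-1}\,\mathrm{span}\{\nabla f(x_0),\dots,\nabla f(x_{t-1})\}.
\end{align}
We allow the coefficients to depend on the data and on $S$.

We use the same SRHT as \cite{DL,LP}, a permuted version of the transform in~\cite{AC}. It is $S=BH_nDP$ with the zero rows removed. Here $P$ is a uniform permutation matrix, $D$ is diagonal with independent uniform signs, and $B$ is diagonal with independent Bernoulli$(m/n)$ entries. These three matrices are independent. The matrix $H_n$ is the normalized Walsh--Hadamard matrix, or any other orthogonal matrix with entries $\pm n^{-1/2}$. Put
\[
\gamma=\frac dn,\qquad \xi=\frac mn,\qquad \rho=\frac dm,\qquad \rho_h=\rho\,\frac{1-\xi}{1-\gamma}.
\]

The main theorem of Lacotte and Pilanci~\cite[Theorem~5]{LP} concerns the limit $n\to\infty$ with $t$ fixed, positive limiting ratios $\gamma$ and $\xi$, and a suitably random starting point. It states that the best relative squared error is then of order $\rho_h^t$, and that a Heavy-ball method with precomputed coefficients, their Algorithm~2, attains it. They suggest that a finite-sample, high-probability version should hold.

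Their limit leaves out two regimes. The first is $m\ll n$, which is where factoring $H_S$ is of lower order than a direct solve. The second is a number of iterations that grows with the dimension. What is the optimal error for given $n,m,d$ and $t$? Does $\rho_h$ remain the optimal rate as the iterations go on?

\subsection{Technical background, notations and assumptions}

We fix $\delta>0$ and assume throughout that
\begin{align}\label{eq:range}
(1+\delta)d\le m\le n-(1+\delta)d,\qquad d\ge d_0(\delta),
\end{align}
with $d_0(\delta)$ sufficiently large. In particular $\gamma\le1/2$. There is no other relation between the dimensions. The letter $C$ denotes a positive constant that depends only on $\delta$ and may change from line to line.

Let the columns of $U\in\R^{n\times d}$ be an orthonormal basis of the range of $A$. Set $C_S=U^\top S^\top SU$ and $\Delta_t=U^\top A(x_t-x^*)$, so that $\|\Delta_t\|=\|A(x_t-x^*)\|$. We assume $\Delta_0\neq0$ and write $v=\Delta_0/\|\Delta_0\|$. The \emph{optimal error} is
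\[
E_t:=\min\big\{\|\Delta_t\|^2/\|\Delta_0\|^2:\ x_1,\dots,x_t\text{ satisfy }\eqref{eq:class}\big\}.
\]
Arithmetic is exact, so $E_d=0$. Since $H_S$ is singular with positive probability, we state results in probability and not in expectation. We compare $E_t$ with two deterministic quantities,
\begin{align}\label{eq:Phi}
\Phi_t:=\frac{\binom n{d-t}\binom n{m+t}}{\binom nd\binom nm}
=\prod_{j=0}^{t-1}\frac{(d-j)(n-m-j)}{(m+j+1)(n-d+j+1)},
\qquad
\cL_t:=\frac{\rho_h^t}{1-\gamma+\gamma\rho_h^t}.
\end{align}
Comparing each factor with $\rho_h$ gives
\begin{align}\label{eq:Phibounds}
\Phi_t\le\rho_h^t\,e^{-t(t-1)/(2d)}\quad(t\le d),\qquad
\Phi_t\ge\rho_h^t\,e^{-Ct^2/d}\quad(t\le d/2).
\end{align}

The \emph{$\sigma$-perturbation} of an instance $(A,b,x_0)$ is obtained in two steps. First replace $A$ by
\[
\widetilde A=A+\sigma n^{-1/2}(I-UU^\top)\,G\,U^\top A,
\]
where $G\in\R^{n\times d}$ has independent standard Gaussian entries. Then move $x_0$ so that the initial error $\Delta_0$ of the new problem becomes $\Delta_0+\sigma\|\Delta_0\|g$, where $g\sim\mathcal N(0,I_d/d)$. The variables $G,g,S$ are independent. With high probability $\|(\widetilde A-A)x\|\le3\sigma\|Ax\|$ for all $x$, so the perturbation has relative size $O(\sigma)$.

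For a finite signed measure $\pi$ on $\R$, let $\|\pi\|_*$ be the supremum of $|\pi(I)|$ over intervals $I$. Suppose that $\pi$ is supported in a compact interval on which $\psi$ is continuous with total variation $\mathrm{Var}(\psi)$. Integration by parts gives
\begin{align}\label{eq:koksma}
\Big|\int\psi\dd\pi\Big|\le\big(\sup|\psi|+\mathrm{Var}(\psi)\big)\,\|\pi\|_*.
\end{align}

\subsection{Overview of results and contributions}

Below, $c>0$ is an absolute constant. The first three items form our main result, Theorem~\ref{thm:main}.
\begin{enumerate}
\item For every $A$, with probability at least $1-e^{-d^c}$, we have $E_t\le4e^{td^{-c}}\Phi_t$ for all $b$, $x_0$ and $t$ simultaneously. This gives the finite-sample guarantee anticipated in~\cite{LP}, and by~\eqref{eq:Phibounds} it is stronger. The ratio $\Phi_{t+1}/\Phi_t$ is essentially $\rho_h$ with $(d,m)$ replaced by $(d-t,m+t)$. Each iteration thus removes one dimension from the problem and adds one row to the sketch.
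\item The curve is sharp. After a perturbation of size $e^{-d^c}$ of any instance, $E_t\ge e^{-td^{-c}}\Phi_t$ for all $t<d$ with high probability.
\item On every unperturbed instance, $E_t=(1+O(d^{-c}))\cL_t$ for $t\le d^c$ with high probability. In particular, $\cL_t$ is a closed form for the limiting error, which~\cite{LP} determines up to constants.
\item Algorithm~2 of~\cite{LP} has rate $\rho_h$ at all times (Theorem~\ref{thm:LP}). It is asymptotically optimal for $t\le d^c$, and it loses a factor $e^{\Omega(d)}$ when $t$ is proportional to $d$.
\end{enumerate}
For $t>d^c$ the lower bound is stated only for perturbed instances. We do not know whether the perturbation can be removed. The exponent $c$ is small and has not been optimized. Assumption~\eqref{eq:range} also excludes $m+d\ge n$. When $\gamma+\xi>1$, the row space of $S$ meets the range of $A$, and the spectrum of $C_S$ has an atom at $1$ that the density in~\cite{LP} does not include. We do not treat that case.

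\subsection{Other related work}

Finite-sample analyses of SRHT preconditioning, including the analysis of conjugate gradients in~\cite{LP19}, rely on embedding bounds such as those of Tropp~\cite{Tropp}. These require $m\gtrsim d\log d$. The logarithm has been removed by adding a sparse embedding~\cite{CDDR}, and recently by Yang~\cite{Yang} by adding a second Hadamard round. Such bounds yield a linear rate $O(d/m)$, without a sharp constant or a matching lower bound. The limiting spectrum of $C_S$ is Wachter's law~\cite{Wachter}. It was identified in~\cite{DL,LLDP} using the asymptotic freeness results of~\cite{AF}.

Our spectral estimate starts from alternating products of centered projections and the two-projection decomposition, as in Kunisky~\cite{Kunisky} and Yang~\cite{Yang}. The latter also uses cumulant expansions and graph sums. We need quadratic forms rather than traces, and a moment bound with no loss exponential in the length of the product.

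Beckermann and Kuijlaars~\cite{BK1,BK2}, building on Rakhmanov~\cite{Rakhmanov}, explained the superlinear convergence of conjugate gradients through constrained equilibrium measures. They proved an asymptotic bound, and its sharpness under a separation condition on the eigenvalues. Lemma~\ref{lem:long} is a quantitative version of their argument. What we add is the explicit solution for the SRHT, errors that are uniform in $t$ and in the aspect ratios, and a proof of the spectral hypotheses. Conjugate gradients on sample covariance matrices is analyzed in~\cite{DT,PT,DingT}. For the use of Minami-type estimates to separate eigenvalues under Gaussian perturbations, see~\cite{APSSS}.

\section{Optimal first-order method for SRHT embeddings of finite size}

We first normalize the spectrum so that all aspect ratios can be treated together. Set
\[
r=\sqrt{\rho_h},\qquad \theta=\sqrt{\frac{\gamma\xi}{(1-\gamma)(1-\xi)}},\qquad \kappa=\frac{r+\theta}{1+r\theta}.
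\]
By~\eqref{eq:range}, $r^2$ and $\theta^2$ are at most $1/(1+\delta)$. Hence $r,\theta,\kappa\le1-1/C$. Direct calculation gives
\begin{align}\label{eq:ids}
1+r\theta=\frac1{1-\gamma},\qquad r\kappa=\rho,\qquad \frac{1-\rho}{1-\rho_h}=1-\gamma.
\end{align}
Define the symmetric matrix $Z$ by either of the equivalent formulas
\begin{align}\label{eq:Z}
C_S=\xi(1-\gamma)(1+r^2+rZ),\qquad I-C_S=(1-\xi)(1-\gamma)(1+\theta^2-\theta Z).
\end{align}
Define the involution $\iota$ by
\[
(1+r^2+rz)\big(1+r^2+r\iota(z)\big)=(1-r^2)^2.
\]
It maps $[-2,2]$ onto itself. Its derivative is $-(1-r^2)^2/(1+r^2+rz)^2$, so $1/C\le|\iota'|\le C$ within distance $1/C$ of that interval.

We use three spectral variables: $\lambda$ for $C_S$, $z$ for $Z$, and $y=\iota(z)$. The variable $y$ is an affine function of $1/\lambda$, and $1/\lambda=0$ corresponds to $y_*:=-(r+1/r)$. Let $u_1,\dots,u_d$ be orthonormal eigenvectors of $Z$, with eigenvalues $z_i$. When $C_S$ is invertible, put
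\[
y_i=\iota(z_i),\qquad w_i=\langle v,u_i\rangle^2,\qquad
\bar\nu=\frac1d\sum_i\delta_{y_i},\qquad \nu_v=\sum_iw_i\delta_{y_i}.
\]

\begin{lemma}\label{lem:poly}
If $C_S$ is invertible, then
\begin{align}\label{eq:var}
E_t=\min\Big\{\int p^2\dd\nu_v:\ \deg p\le t,\ p(y_*)=1\Big\}.
\end{align}
Conjugate gradients on $A^\top Ax=A^\top b$ with preconditioner $H_S$ (PCG) attains $E_t$ for every $t$.
\end{lemma}
\begin{proof}
We have $U^\top AH_S^{-1}\nabla f(x_j)=C_S^{-1}\Delta_j$. By induction, any method~\eqref{eq:class} has $\Delta_t=q(C_S^{-1})\Delta_0$ with $\deg q\le t$ and $q(0)=1$. It is classical~\cite{HS} that PCG has the form~\eqref{eq:class} and minimizes $\|\Delta_t\|$ over all such $q$. The affine change of variable from $1/\lambda$ to $y$ gives~\eqref{eq:var}.
\end{proof}

We next compare $\bar\nu$ and $\nu_v$ with a deterministic measure $\nu$. For short horizons we can replace $\nu_v$ by $\nu$ in~\eqref{eq:var}. For long horizons the optimal polynomial exploits the fact that $\nu_v$ has only $d$ atoms, and this produces $\Phi_t$.

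\subsection{The spectrum of the SRHT}

We recall the Bernstein--Szeg\H{o} polynomials~\cite{Szego}. Let $\Ch_k(2\cos\phi)=\sin((k+1)\phi)/\sin\phi$ for $k\ge-2$. For $\alpha,\beta\in(-1,1)$ and $k\ge0$, define a measure on $[-2,2]$ and polynomials by
\[
\mathrm d\mu_{\alpha,\beta}=\frac{(1-\alpha\beta)\sqrt{4-z^2}}{2\pi(1+\alpha^2-\alpha z)(1+\beta^2-\beta z)}\dd z,
\qquad
R_k^{\alpha,\beta}=\frac{\Ch_k-(\alpha+\beta)\Ch_{k-1}+\alpha\beta\,\Ch_{k-2}}{1-\alpha\beta}.
\]
Then $R_0=1$, $R_1=(z-\alpha-\beta)/(1-\alpha\beta)$, and $R_{k+1}=zR_k-R_{k-1}$ for $k\ge1$. With $h(\zeta)=(1-\alpha\zeta)(1-\beta\zeta)$,
\begin{align}\label{eq:jouk}
(1-\alpha\beta)(\zeta-\zeta^{-1})\,R_k(\zeta+\zeta^{-1})=\zeta^{k+1}h(1/\zeta)-\zeta^{-k-1}h(\zeta).
\end{align}

\begin{lemma}\label{lem:BS}
The measure $\mu_{\alpha,\beta}$ has mass one and the $R_k^{\alpha,\beta}$ are its orthogonal polynomials. For $k\ge1$ their squared norm is $1/(1-\alpha\beta)$.
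\end{lemma}
\begin{proof}
By~\eqref{eq:jouk}, for $0\le j\le k$,
\[
\int R_k\Ch_j\dd\mu_{\alpha,\beta}=\frac2\pi\int_0^\pi\mathrm{Im}\Big(\frac{e^{i(k+1)\phi}}{h(e^{i\phi})}\Big)\sin((j+1)\phi)\dd\phi=\mathbf 1\{j=k\}.
\]
The last step expands $1/h$ in a power series, whose constant term is $1$. All three claims follow.
\end{proof}

With $\lambda_\pm=\xi(1-\gamma)(1\pm r)^2$, the density found in~\cite[Theorem~3]{LP} is
\[
f_h(\lambda)=\frac{\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}}{2\pi\gamma\lambda(1-\lambda)},\qquad\lambda\in[\lambda_-,\lambda_+].
\]
By~\eqref{eq:Z} and~\eqref{eq:ids}, in the variable $z$ this law is $\mu:=\mu_{-r,\theta}$. In the variable $y$ it is $\nu:=\mu_{-r,-\kappa}$. Indeed, the density of $x=1/\lambda$ is proportional to $\sqrt{(x-1/\lambda_+)(1/\lambda_--x)}/(x(x-1))$, and the poles $x=0,1$ correspond to $y_*$ and $\iota(\theta+1/\theta)=-(\kappa+1/\kappa)$. The densities of $\mu$ and $\nu$ are both within a factor $C$ of the semicircle density on $[-2,2]$.

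\begin{theorem}\label{thm:spec}
There is an absolute constant $a\in(0,1)$ with the following property. Put $\varepsilon=d^{-a}$ and $\cI=[-2-\varepsilon,2+\varepsilon]$. For every fixed $U$ and $v$, with probability at least $1-e^{-d^a}$, the matrix $C_S$ is invertible, all $z_i$ and $y_i$ lie in $\cI$, and
\[
\|\bar\nu-\nu\|_*\le\varepsilon,\qquad\|\nu_v-\nu\|_*\le\varepsilon.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:spec}.
\end{proof}

From now on, $\varepsilon$ and $\cI$ are as in Theorem~\ref{thm:spec}, and
\[
J=\lfloor d^{a/12}\rfloor,\qquad c=a/100.
\]
In particular $\varepsilon\le J^{-12}$.

\subsection{Orthogonal polynomials and short horizons}

\begin{lemma}\label{lem:closed}
The minimum of $\int p^2\dd\nu$ over $\deg p\le t$ with $p(y_*)=1$ is $\cL_t$. The minimizer is $Q_t/Q_t(y_*)$, where
\[
Q_t=\Ch_t+\kappa\Ch_{t-1},\qquad Q_t(y_*)=(-r)^{-t}(1-\gamma+\gamma\rho_h^t).
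\]
\end{lemma}
\begin{proof}
Formula~\eqref{eq:jouk} at $\zeta=-r$ gives $R_k^{-r,-\kappa}(y_*)=(-r)^{-k}$. Expand $p$ in these polynomials and apply Cauchy--Schwarz. By Lemma~\ref{lem:BS} and~\eqref{eq:ids}, the reciprocal of the minimum is
\[
1+(1-\rho)\sum_{k=1}^t\rho_h^{-k}=\gamma+(1-\gamma)\rho_h^{-t}.
\]
The minimizer is orthogonal to all polynomials of degree less than $t$ for the measure $(y-y_*)\dd\nu$, which is a multiple of $\mu_{0,-\kappa}$. It is therefore a multiple of $R_t^{0,-\kappa}=Q_t$. The value $Q_t(y_*)$ follows from~\eqref{eq:jouk} and~\eqref{eq:ids}.
\end{proof}

\begin{lemma}\label{lem:short}
On the event of Theorem~\ref{thm:spec}, every polynomial $p$ of degree at most $J^2$ satisfies
\[
\Big|\int p^2\dd\nu_v-\int p^2\dd\nu\Big|\le CJ^{-4}\int p^2\dd\nu.
\]
Consequently $|E_t/\cL_t-1|\le CJ^{-4}$ for $t\le J^2$.
\end{lemma}
\begin{proof}
Let $k=J^2$. The $\Ch_j$ are orthonormal for the semicircle law, and $|\Ch_j|\le j+1$ on $[-2,2]$. Hence $\sup_{[-2,2]}p^2\le Ck^3\int p^2\dd\nu$. Since $\varepsilon\le k^{-2}$, the extremal growth property of Chebyshev polynomials extends this bound to $\cI$, with another constant. The function $p^2$ has at most $2k$ monotone pieces. So~\eqref{eq:koksma} bounds the relative error by $Ck^4\varepsilon\le CJ^{-4}$.
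\end{proof}

\subsection{Long horizons}

The next lemma is the source of the substitution $(d,m)\to(d-u,m+u)$. For real $u\in[0,d]$, let
\[
\gamma_u=\frac{d-u}n,\qquad\xi_u=\frac{m+u}n,\qquad\rho_h(u)=\frac{\gamma_u(1-\xi_u)}{\xi_u(1-\gamma_u)}.
\]

\begin{lemma}\label{lem:arcsine}
There are nested decreasing intervals $I_u$, $0\le u<d$, with $I_0=[-2,2]$, whose arcsine laws $\omega_u$ satisfy $\nu=\frac1d\int_0^d\omega_u\dd u$. For every real $y$,
\begin{align}\label{eq:pot}
\int\log\frac{|y-s|}{|y_*-s|}\dd\omega_u(s)\ge\frac12\log\rho_h(u),
\end{align}
with equality if $y\in I_u$. Moreover, $|I_u|\ge1/C$ for $u\le d/2$.
\end{lemma}
\begin{proof}
Consider the quadratic
\[
q_u(\lambda)=\lambda(1-\lambda)-(\xi_u-\gamma_u)^2(1-\lambda)-(1-\xi-\gamma)^2\lambda.
\]
Since $\xi_u+\gamma_u=\xi+\gamma$, its roots are
\[
\lambda_\pm(u)=\big(\sqrt{\xi_u(1-\gamma_u)}\pm\sqrt{\gamma_u(1-\xi_u)}\big)^2\in(0,1),
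\]
and their product is $(\xi_u-\gamma_u)^2$. Let $I_u$ be the image of $[\lambda_-(u),\lambda_+(u)]$ in the variable $y$. For $\lambda\in(0,1)$ we have $\partial_uq_u=-\frac4n(\xi_u-\gamma_u)(1-\lambda)<0$, so the intervals decrease. Because $y$ is affine in $1/\lambda$, the density of $\omega_u$ in the variable $\lambda$, on the set $\{q_u>0\}$, is
\[
\frac{\xi_u-\gamma_u}{\pi\lambda\sqrt{q_u(\lambda)}}=-\frac{n}{2\pi\lambda(1-\lambda)}\,\partial_u\sqrt{q_u(\lambda)}.
\]
As $q_d\le0$, its integral over $u\in[0,d]$ is $d\cdot f_h(\lambda)$. This proves the decomposition.

For the arcsine law $\omega$ of an interval $[x_-,x_+]\subset(0,\infty)$, two classical formulas hold. First, $\int\log|x-s|\dd\omega(s)\ge\log\frac{x_+-x_-}4$ for all real $x$, with equality on the interval. Second, $\int\log s\dd\omega(s)=2\log\frac{\sqrt{x_+}+\sqrt{x_-}}2$. We apply them with $x_\pm=1/\lambda_\mp(u)$. This gives~\eqref{eq:pot}, since its left side is invariant under affine changes of variable and
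\[
\frac{\sqrt{\lambda_+(u)}-\sqrt{\lambda_-(u)}}{\sqrt{\lambda_+(u)}+\sqrt{\lambda_-(u)}}=\sqrt{\rho_h(u)}.
\]
Finally, $|y_*-s|\ge(1-r)^2/r$ on $[-2,2]$. The equality case of~\eqref{eq:pot} then gives $|I_u|/4\ge(1-r)^2\sqrt{\rho_h(u)/\rho_h}$, which is at least $1/C$ for $u\le d/2$.
\end{proof}

This suggests placing the zeros of $p$ in~\eqref{eq:var} at eigenvalues, distributed according to $\int_0^t\omega_u\dd u$. The following deterministic lemma, proved in Appendix~\ref{app:long}, shows that this choice is essentially optimal.

\begin{lemma}\label{lem:long}
Suppose that all $y_i$ lie in $\cI$ and that $\|\bar\nu-\nu\|_*\le\varepsilon$. Then, for every unit vector $v$,
\begin{align}\label{eq:up}
E_t\le4\exp\big(CtJ^{-1/4}\log d\big)\,\Phi_t\qquad(0\le t<d).
\end{align}
Suppose in addition that, for some $\eta>0$, $w_i\ge\eta$ and $|y_i-y_j|\ge\eta$ for all $i\ne j$. Then
\begin{align}\label{eq:low}
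E_t\ge\exp\big(-CtJ^{-1/2}\log(1/\eta)\big)\,\Phi_t\qquad(J^2\le t<d).
\end{align}
\end{lemma}

The lower bound depends only logarithmically on $\eta$, so a very small perturbation suffices. The next lemma is proved in Appendix~\ref{app:gap}.

\begin{lemma}\label{lem:gap}
Let $e^{-d^c}\le\sigma\le d^{-40}$. With probability at least $1-\sigma^{1/8}$, the $\sigma$-perturbation of a given instance satisfies the conclusions of Theorem~\ref{thm:spec}, together with $w_i\ge\sigma^4$ and $|y_i-y_j|\ge\sigma^4$ for all $i\ne j$.
\end{lemma}

\subsection{The optimal error}

\begin{theorem}\label{thm:main}
Assume~\eqref{eq:range}, and let $A\in\R^{n\times d}$ be any matrix of rank $d$. The following statements hold with an absolute constant $c>0$.
\begin{enumerate}
\item[(i)] With probability at least $1-e^{-d^c}$, the matrix $H_S$ is invertible and, simultaneously for all $b$ and $x_0$,
\[
E_t\le4e^{td^{-c}}\,\Phi_t\qquad\text{for all }0\le t<d.
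\]
\item[(ii)] For every fixed $b$ and $x_0$, with probability at least $1-e^{-d^c}$,
\[
|E_t/\cL_t-1|\le d^{-c}\qquad\text{for all }0\le t\le d^c.
\]
\item[(iii)] Let $e^{-d^c}\le\sigma\le d^{-40}$. For every fixed $b$ and $x_0$, with probability at least $1-\sigma^{1/8}$, the $\sigma$-perturbation of $(A,b,x_0)$ satisfies
\[
e^{-td^{-c}}\,\Phi_t\le E_t\le4e^{td^{-c}}\,\Phi_t\qquad\text{for all }0\le t<d.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Since $c=a/100$, the quantities $J^{-1/4}\log d$, $J^{-4}$ and $J^{-1/2}d^c$ are all $o(d^{-c})$. Part (i) follows from Theorem~\ref{thm:spec} and~\eqref{eq:up}, whose hypotheses do not involve $v$. Part (ii) follows from Lemma~\ref{lem:short}.

For (iii), work on the event of Lemma~\ref{lem:gap}. The upper bound is~\eqref{eq:up}. For $t\ge J^2$, the lower bound is~\eqref{eq:low} with $\eta=\sigma^4$, so that $\log(1/\eta)\le4d^c$. For $1\le t<J^2$, it follows from Lemma~\ref{lem:short} and $\cL_t\ge\rho_h^t\ge\Phi_t$. The case $t=0$ is trivial.
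\end{proof}

We now compare with Algorithm~2 of~\cite{LP}, run with the finite-sample ratios $\gamma$ and $\xi$. By construction, its error polynomial is the minimizer in Lemma~\ref{lem:closed}. Its relative error is therefore $E_t^{\mathrm{LP}}=\int Q_t^2\dd\nu_v/Q_t(y_*)^2$.

\begin{theorem}\label{thm:LP}
For every $A$, with probability at least $1-e^{-d^c}$, for all $b$, $x_0$ and $t\ge0$,
\[
E_t^{\mathrm{LP}}\le16(t+1)^2e^{td^{-c}}\rho_h^t,\qquad
\frac{E_t^{\mathrm{LP}}}{\rho_h^t}+\frac{E_{t+1}^{\mathrm{LP}}}{\rho_h^{t+1}}\ge\frac1C.
\]
Part (ii) of Theorem~\ref{thm:main} also holds with $E_t^{\mathrm{LP}}$ in place of $E_t$.
\end{theorem}
\begin{proof}
Work on the event that all $y_i$ lie in $\cI$. Lemma~\ref{lem:closed} gives $\frac12\le r^t|Q_t(y_*)|\le1$. On $\cI$ we have $|\Ch_t|\le(t+1)e^{t\sqrt\varepsilon}$, and the upper bound follows. The recurrence $Q_{t+1}=yQ_t-Q_{t-1}$ conserves the quantity
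\[
Q_{t+1}^2-yQ_tQ_{t+1}+Q_t^2=1+\kappa^2+\kappa y.
\]
The right side is at least $1/C$ on $\cI$, so $Q_t^2+Q_{t+1}^2\ge1/C$ there. Integrating against $\nu_v$ proves the lower bound. The last claim is Lemma~\ref{lem:short} applied to $Q_t$.
\end{proof}

Together with~\eqref{eq:Phibounds}, the two theorems give
\[
E_t^{\mathrm{LP}}\ge C^{-1}\exp\Big(\frac{t(t-1)}{2d}-td^{-c}\Big)E_t
\]
at one or both of any two consecutive iterations below $d$. For example, if $n\gg m=2d$, then $\rho_h\approx1/2$, while $\Phi_{t+1}/\Phi_t\approx1/5$ at $t=d/2$. Table~\ref{tab} summarizes the comparison.

\begin{table}[ht]
\centering
\caption{The optimal error of the methods~\eqref{eq:class} with a fixed SRHT.}\label{tab}
\smallskip
\begin{tabular}{llll}
\toprule
Result & Dimensions & Iterations & Error\\
\midrule
\cite[Theorem 5]{LP} & $d\asymp m\asymp n\to\infty$ & fixed $t$ & $\asymp\rho_h^t$\\
Theorem~\ref{thm:main}(ii) & \eqref{eq:range} & $t\le d^c$ & $(1+o(1))\,\cL_t$\\
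Theorem~\ref{thm:main}(i) & \eqref{eq:range} & all $t<d$ & $\le4e^{o(t)}\Phi_t$\\
Theorem~\ref{thm:main}(iii), perturbed data & \eqref{eq:range} & all $t<d$ & $\ge e^{-o(t)}\Phi_t$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
Multiply $(A,b)$ by a Haar orthogonal matrix before perturbing. The law of $(E_t)$ then depends on an independent embedding with orthonormal rows only through its number of rows. So the lower bound in (iii) holds, on this random instance, for every oblivious embedding with $\mathrm{Binomial}(n,\xi)$ orthonormal rows. In the worst case, none of them improves on the SRHT by more than a factor $e^{O(1)+o(t)}$.
\end{remark}

\subsection{Complexity analysis}

Given a relative accuracy $\epsilon_0\in(0,1)$, let $t_0$ be the first $t<d$ with $\Phi_t\le\epsilon_0$, and let $t_0=d$ if there is none. We have $\Phi_{t+1}\le\Phi_t/(1+\delta)$. By Theorem~\ref{thm:main}, PCG therefore reaches accuracy $\epsilon_0$ within $(1+Cd^{-c})t_0+C$ iterations. On perturbed instances, every method~\eqref{eq:class} needs at least $(1-Cd^{-c})t_0-C$ iterations. The iteration complexity is thus determined to leading order at every accuracy.

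Sketching costs $O(nd\log n)$, factoring costs $O(md^2)$, and each iteration costs $O(nd)$. The choice $m=2d$ is covered for all $n\ge4d$, so the factorization cost $O(d^3)$ discussed in~\cite{LP} is justified for arbitrarily tall matrices.

\appendix

\section{Proofs of main results}

\subsection{Proof of Theorem~\ref{thm:spec}}\label{app:spec}

Let $V=H_nDPU$ and $\Pi=VV^\top$, so that $C_S=V^\top BV$. Define
\[
X=\frac{B-\xi I}{\sqrt{\xi(1-\xi)}},\qquad Y=\frac{\Pi-\gamma I}{\sqrt{\gamma(1-\gamma)}},\qquad
\Gamma_k=\sqrt n\,(Vv)^\top X(YX)^{k-1}Vv.
\]
The probabilistic input is the following lemma, proved in Appendix~\ref{app:mom}.

\begin{lemma}\label{lem:mom}
There are an absolute constant $C_0\ge4$ and an event $\mathcal G$, determined by $\Pi$ and of probability at least $1-e^{-d^{1/5}}$, with the following property. For every unit vector $v$, every $k\ge1$ and every even $p\ge2$ with $kp\le d^{1/C_0}$,
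\[
\E[\mathbf 1_{\mathcal G}\Gamma_k^p]\le(kp)^{C_0p}.
\]
\end{lemma}

Write $R_k=R_k^{-r,\theta}$ for the orthogonal polynomials of $\mu$. We claim that
\begin{align}\label{eq:alg}
V^\top(XY)^kV=R_k(Z).
\end{align}
This is clear for $k=0$. Since $YV=\sqrt{(1-\gamma)/\gamma}\,V$, formula~\eqref{eq:Z} gives $V^\top XYV=(1-\gamma)(Z+r-\theta)=R_1(Z)$.

For the recurrence, let $u$ be an eigenvector of $C_S$ with eigenvalue $\lambda$, let $z$ be the corresponding eigenvalue of $Z$, and put $x=Vu$. Then $\Pi Bx=\lambda x$, so the span of $x$ and $Bx$ is invariant under $B$ and $\Pi$. If $0<\lambda<1$, this span is a plane. On it, $B$ and $\Pi$ have rank one and $\tr(B\Pi)=\lambda$, so $XY$ has determinant $1$ and trace $z$. If $\lambda=0$ or $1$, then $XYx=\zeta x$ with $\zeta=-1/r$ or $1/\theta$, and $\zeta+1/\zeta=z$. In all cases
\[
(XY)^{k+1}x=z(XY)^kx-(XY)^{k-1}x,
\]
which proves~\eqref{eq:alg}. In particular, $|v^\top R_k(Z)v|\le|\Gamma_k|/\sqrt d$ for $k\ge1$.

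Let $K$ be the largest even integer not exceeding $d^{1/(40C_0)}$. For $k\le K$, Lemma~\ref{lem:mom} with $p=K$ and Markov's inequality give
\[
\mathbb P\big(\mathcal G\cap\{|\Gamma_k|>d^{1/10}\}\big)\le d^{-K/20}.
\]
Take a union bound over $k$, and over $v$ and the $d$ coordinate vectors. Outside an event of probability $e^{-d^{1/5}}+K(d+1)d^{-K/20}$,
\begin{align}\label{eq:moments}
|v^\top R_k(Z)v|\le d^{-2/5},\qquad\Big|\frac1d\tr R_k(Z)\Big|\le d^{-2/5}\qquad(1\le k\le K).
\end{align}
The rest of the proof is deterministic.

\paragraph{Edges.}
On $[-2,2]$ we have $|R_K|\le4(K+1)$. Outside this interval $R_K>0$, because its degree is even, its leading coefficient is positive and its zeros lie in $(-2,2)$. By~\eqref{eq:moments}, $R_K(z_i)\le CdK$ for every $i$. Suppose that $z_i=\zeta+1/\zeta$ with $\zeta$ real and $|\zeta|>1$. Then~\eqref{eq:jouk} gives
\[
2|\zeta|\,R_K(z_i)\ge(1-r)(1-\theta)|\zeta|^{K+1}-4.
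\]
Hence $|\zeta|^K\le CdK$, and $|z_i|\le2+C(\log d/K)^2\le2+1/K$. It follows that $C_S$ is invertible and $|y_i|\le2+C/K$.

\paragraph{Intervals.}
The indicator of an interval lies between two $[0,1]$-valued functions with Lipschitz constant $\sqrt K$ whose $\mu$-integrals differ by at most $C/\sqrt K$. By Jackson's theorem, each of them is within $C/\sqrt K$ on $[-3,3]$ of a polynomial $q=\sum_{k\le K}c_kR_k$. Lemma~\ref{lem:BS} gives $c_0=\int q\dd\mu$ and $|c_k|\le C$. By~\eqref{eq:moments}, both $v^\top q(Z)v$ and $\frac1d\tr q(Z)$ are within $CKd^{-2/5}\le C/\sqrt K$ of $c_0$. Since $\iota$ is monotone on the relevant interval, $\|\nu_v-\nu\|_*$ and $\|\bar\nu-\nu\|_*$ are at most $C/\sqrt K$. The theorem follows with $a=1/(100C_0)$.\qed

\subsection{Proof of Lemma~\ref{lem:long}}\label{app:long}

For $T\subset[d]$ let $N_T=\sum_{i\in T}\delta_{y_i}$. Put
\[
\Omega_t=\int_0^t\omega_u\dd u,\qquad F(t)=\frac12\int_0^t\log\frac{\rho_h(u)}{\rho_h}\dd u.
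\]
Then $\Omega_t$ has mass $t$, $\Omega_t\le\Omega_d=d\cdot\nu$, and $\|N_{[d]}-\Omega_d\|_*\le\varepsilon d$. On $[0,d-1]$, the logarithms of $d-u$, $n-m-u$, $m+u$ and $n-d+u$ are monotone, each with variation at most $C\log d$. Comparing sums with integrals gives, for $t\le d-1$,
\begin{align}\label{eq:F}
|F'(t)|\le C\log d,\qquad\big|\log\Phi_t-2t\log r-2F(t)\big|\le C\log d.
\end{align}

\paragraph{Step 1: selecting eigenvalues.}
We show that for each integer $t$ with $J^2\le t<d$, there is $T\subset[d]$ such that
\begin{align}\label{eq:select}
|T|\le t,\qquad\|N_T-\Omega_t\|_*\le CtJ^{-1/2}.
\end{align}
Partition $[-2,2]$ into $J$ cells of equal length. Every cell $I$ satisfies $\Omega_t(I)\le CtJ^{-1/2}$. For $t\le d/2$ this holds because $\omega_u$ is the arcsine law of an interval of length at least $1/C$. For $t>d/2$ it follows from $\Omega_t\le d\cdot\nu$.

In each cell $I$, select $\min\{N_{[d]}(I),\lfloor\Omega_t(I)\rfloor\}$ indices. The lower bound on the density of $\nu$ gives
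\[
N_{[d]}(I)\ge d\,(J^{-3/2}/C-\varepsilon)\ge dJ^{-2}.
\]
If $t\le dJ^{-2}$, the shortfall $\Omega_t(I)-N_T(I)$ is therefore less than $1$. Otherwise it is at most $1+\varepsilon d\le1+tJ^{-10}$. The total shortfall is at most $J+tJ^{-9}\le2t/J$. An arbitrary interval cuts at most two cells, so~\eqref{eq:select} follows.

\paragraph{Step 2: potentials.}
For $y,s\in\cI$ and $0\le\eta\le1/d$, let
\[
\psi_{y,\eta}(s)=\log\frac{\max\{|y-s|,\eta\}}{r|y_*-s|}.
\]
The denominator equals $1+r^2+rs\in[1/C,5]$. For $\eta>0$, the supremum norm and the total variation of $\psi_{y,\eta}$ on $\cI$ are thus at most $C\log(1/\eta)$. Lemma~\ref{lem:arcsine} gives $\int\psi_{y,0}\dd\Omega_t\ge F(t)$, with equality for $y\in I_t$. Since the density of $\Omega_t$ is at most $Cd$, we also have $0\le\int(\psi_{y,\eta}-\psi_{y,0})\dd\Omega_t\le Cd\eta\le C$. By~\eqref{eq:koksma}, for every $T\subset[d]$,
\begin{align}
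\int\psi_{y,\eta}\dd N_T&\ge F(t)-C\log(1/\eta)\|N_T-\Omega_t\|_* &&(y\in\cI),\label{eq:psilow}\\
\int\psi_{y,\eta}\dd N_T&\le F(t)+C+C\log(1/\eta)\|N_T-\Omega_t\|_* &&(y\in I_t).\label{eq:psiup}
\end{align}

\paragraph{Step 3: the upper bound.}
The Chebyshev polynomial of $\cI$ gives $E_t\le4\tilde r^{2t}$, where $\tilde r<1$ solves $\tilde r+1/\tilde r=(r+1/r)/(1+\varepsilon/2)$. Since $r\le1-1/C$, we have $\tilde r\le re^{C\varepsilon}$. With~\eqref{eq:Phibounds}, this proves~\eqref{eq:up} for $t\le dJ^{-1/4}$.

Now let $t>dJ^{-1/4}$. For an integer $t'\in[J^2,d)$, let $T'$ be the set given by~\eqref{eq:select}. The measure $N_{[d]\setminus T'}$ is within $CdJ^{-1/2}$ of $\Omega_d-\Omega_{t'}$ in the norm $\|\cdot\|_*$, and the latter measure is supported in $I_{t'}$. Hence at most $C_1dJ^{-1/2}$ unselected indices have $y_i\notin I_{t'}$, where $C_1$ does not depend on $t'$.

Choose $t'=t-\lceil C_1dJ^{-1/2}\rceil$, which is at least $J^2$. Add those indices to $T'$, and then add arbitrary indices to obtain a set $T$ of size exactly $t$. By~\eqref{eq:select}, $|T'|\ge t'-CdJ^{-1/2}$, so $\|N_T-\Omega_{t'}\|_*\le CdJ^{-1/2}$.

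The polynomial $p(y)=\prod_{j\in T}(y-y_j)/(y_*-y_j)$ is admissible in~\eqref{eq:var} and vanishes at $y_i$ for $i\in T$. For $i\notin T$ we have $y_i\in I_{t'}$, and~\eqref{eq:psiup} with $\eta=1/d$ gives
\[
\log|p(y_i)|\le t\log r+F(t')+CdJ^{-1/2}\log d.
\]
By~\eqref{eq:F}, the right side is at most $\frac12\log\Phi_t+CdJ^{-1/2}\log d$. Since $dJ^{-1/2}\le tJ^{-1/4}$, this proves~\eqref{eq:up}.

\paragraph{Step 4: the lower bound.}
The weights sum to one, so $\eta\le1/d$. Enlarge the set in~\eqref{eq:select} to a set $T$ of size $t+1$. It still satisfies $\|N_T-\Omega_t\|_*\le CtJ^{-1/2}$. For $i\in T$, let $\ell_i=\prod_{j\in T\setminus\{i\}}(y_*-y_j)/(y_i-y_j)$. The separation of the $y_j$ and~\eqref{eq:psilow} give
\[
-\log|\ell_i|=t\log r+\int\psi_{y_i,\eta}\dd N_T-\psi_{y_i,\eta}(y_i)\ge t\log r+F(t)-CtJ^{-1/2}\log(1/\eta).
\]
For any admissible $p$, Lagrange interpolation and Cauchy--Schwarz yield
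\[
1=\Big(\sum_{i\in T}\ell_i\,p(y_i)\Big)^2\le\frac{t+1}\eta\,\max_{i\in T}\ell_i^2\int p^2\dd\nu_v.
\]
Together with~\eqref{eq:F}, this proves~\eqref{eq:low}.\qed

\section{Proofs of intermediate results}

\subsection{Proof of Lemma~\ref{lem:mom}}\label{app:mom}

All constants in this proof are absolute. From~\eqref{eq:range} we use only that $d$ is large and $d\le\min\{m,n-m\}$. We write $\avg$ for an average over indices in $[n]$, and $\|\cdot\|_{L^q}$ for the $q$-th moment norm. Put
\[
W=\sqrt n\,Y,\qquad\chi=\sqrt n\,Vv,\qquad M_{ij}=Y_{ij}^2,\qquad\Theta_i=(\avg_jW_{ij}^4)^{1/2}.
\]

\paragraph{Step 1: entries.}
We claim that for all $q\ge2$ and all $i,j$,
\begin{align}\label{eq:entries}
\|\chi_i\|_{L^q}\le\sqrt q,\qquad\|W_{ij}\|_{L^q}\le3q,\qquad\|\Theta_i\|_{L^q}\le(6q)^2.
\end{align}
We use Bonami's inequality~\cite[Chapter~9]{ODonnell}: a polynomial $\varphi$ of degree at most $\ell$ in independent uniform signs satisfies $\|\varphi\|_{L^q}\le(q-1)^{\ell/2}\|\varphi\|_{L^2}$. Conditioning on $P$ gives the first bound. The third follows from the second by Minkowski's inequality.

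For the second, let $\Sigma=P(UU^\top-\gamma I)P^\top/\sqrt{n\gamma(1-\gamma)}$. This matrix has trace zero and Frobenius norm one. With $\mathsf h=\sqrt nH_n$,
\[
W_{ij}=\sum_{\alpha\ne\beta}\mathsf h_{i\alpha}\mathsf h_{j\beta}D_{\alpha\alpha}D_{\beta\beta}\Sigma_{\alpha\beta}+\sum_\alpha\mathsf h_{i\alpha}\mathsf h_{j\alpha}\Sigma_{\alpha\alpha}.
\]
Given $P$, the first sum has second moment at most $2$, so its $L^q$ norm is at most $\sqrt2(q-1)$. The second sum vanishes if $i=j$. If $i\ne j$, exactly half of the signs $\mathsf h_{i\alpha}\mathsf h_{j\alpha}$ are positive. Pair each positive index $\alpha$ with a negative index $\alpha'$. The law of $P$ is invariant under independent swaps within these pairs. The second sum therefore has the law of $\sum\pm(\Sigma_{\alpha\alpha}-\Sigma_{\alpha'\alpha'})$ with fresh independent signs, and its $L^q$ norm is at most $\sqrt{2q}$. This proves~\eqref{eq:entries}.

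\paragraph{Step 2: the event $\mathcal G$.}
Let $\mathcal G=\{\|M\|_2\le1+2d^{-1/4}\}$. Since $Y^2=I+\frac{1-2\gamma}{\sqrt{\gamma(1-\gamma)}}Y$, the $i$-th row sum of $M$ is at most $1+|W_{ii}|/\sqrt d$. Call $i$ bad if $|W_{ii}|>d^{1/4}$. By~\eqref{eq:entries}, a given index is bad with probability at most $e^{-d^{1/4}/C}$.

The principal submatrix of $M$ on the other indices is symmetric and nonnegative, so its norm is at most $1+d^{-1/4}$. The remaining entries of $M$ have expected squared Frobenius norm at most
\[
2\avg_{i,j}\E\big[W_{ij}^4\mathbf 1\{i\text{ is bad}\}\big]\le Ce^{-d^{1/4}/C},
\]
by Cauchy--Schwarz. Markov's inequality gives $\mathbb P(\mathcal G^c)\le e^{-d^{1/5}}$.

\paragraph{Step 3: expansion.}
Let $L=kp$. We have
\[
\Gamma_k=n^{-k/2}\sum_{i_1,\dots,i_k}\chi_{i_1}X_{i_1i_1}W_{i_1i_2}X_{i_2i_2}\cdots W_{i_{k-1}i_k}X_{i_ki_k}\chi_{i_k}.
\]
Represent $\Gamma_k^p$ by $p$ disjoint paths with $k$ positions each, and put a \emph{mark} at both ends of each path. A partition $\pi$ of the $L$ positions defines a multigraph. Its vertices are the blocks, and its edges and marks are inherited from the paths. Every connected component contains a mark.

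Given a labeling of the vertices by elements of $[n]$, not necessarily distinct, multiply the weights $W_{ij}$ of the edges and the weights $\chi_i$ of the marks. Let $\val(\pi)$ be the average of this product over all labelings. The $X_{ii}$ are i.i.d., centered and of variance one. Denote their cumulants by $\mathsf c_j$. The moment--cumulant formula gives
\begin{align}\label{eq:expand}
\E[\Gamma_k^p\mid D,P]=\sum_\pi\val(\pi)\prod_{x\in\pi}\mathsf c_{|x|}\,n^{1-|x|/2},
\end{align}
where $\pi$ ranges over the partitions with no singleton.

We have $\mathsf c_2=1$ and $|\mathsf c_j|\le j^{2j}\,\E|X_{11}|^j\le j^{2j}(\xi(1-\xi))^{1-j/2}$. Also $n\xi(1-\xi)\ge d/2$. Let $h$ be the number of positions in blocks of size at least three. Then
\begin{align}\label{eq:cum}
\prod_{x\in\pi}|\mathsf c_{|x|}|\,n^{1-|x|/2}\le L^{2h}(d/2)^{-h/6}.
\end{align}

\paragraph{Step 4: structure of the graph.}
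Call a vertex \emph{plain} if it is an unmarked block of size two. A plain vertex has degree four, with loops counted twice. Call an edge \emph{simple} if it joins two distinct plain vertices and is the only edge between them. Let $s$ be the number of simple edges, and put $\tau=s+h+p\le3L$. A \emph{link} is a plain vertex joined by exactly two edges to each of two other plain vertices.

We claim that only $O(\tau)$ vertices are not links. The vertices that are not plain contain at most $h+4p$ positions. Hence $O(\tau)$ plain vertices are adjacent to one of them or incident to a simple edge. Call these plain vertices \emph{exceptional}.

Consider a plain vertex that is neither exceptional nor a link. It cannot have two loops, or four edges to a single neighbor, because its component would then have no mark. So it has one loop and one double edge, and we call it a \emph{cap}. Starting from a cap, follow the double edges through links until the first vertex that is not a link. This vertex is plain. It is not a cap, since the component would again have no mark. It is therefore exceptional. Each exceptional vertex is reached in this way from at most two caps, which proves the claim.

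Define the \emph{core} to consist of all vertices that are not links, together with their neighbors. It contains $O(\tau)$ positions and meets every component. The remaining vertices are links, and they form the interiors of $O(\tau)$ \emph{chains}. A chain is a sequence of at least two consecutive double edges, with its two ends in the core and its interior vertices outside the core.

\paragraph{Step 5: counting.}
We claim that at most $L^{C\tau}$ partitions have given values of $s$ and $h$. Up to isomorphism, the graph is described by $O(\tau)$ integers in $\{0,\dots,L\}$. These specify the core, the edges inside it, and the ends and lengths of the chains. Given the graph, $\pi$ is determined by the $p$ vertex sequences traced by the paths.

These walks start and end in the core, and together they use every edge exactly once. At an interior vertex of a chain, a walk either continues or turns back. If it turns back, it uses both edges on one side, so the other visit to that vertex also turns back. A chain has at most one such turning vertex, since no walk could reach the edges between two of them.

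The walks are therefore determined by their starting vertices, by the next vertex at each visit to the core, and by the turning vertex, if any, of each chain. This is again a list of $O(\tau)$ integers in $\{0,\dots,L\}$, and the claim follows.

\paragraph{Step 6: the value of a graph.}
We show that, for $L\le d^{1/4}$,
\begin{align}\label{eq:val}
\E\big[\mathbf 1_{\mathcal G}|\val(\pi)|\big]\le L^{C\tau}d^{-s/64}.
\end{align}
Choose greedily $s'\ge s/32$ disjoint simple edges, such that no edge joins endpoints of two different chosen edges. This is possible because the endpoints of a simple edge and their neighbors make up at most eight vertices, each incident to at most four simple edges. The endpoints of the chosen edges are not links, so all their neighbors lie in the core.

Fix the labels of the core vertices other than these endpoints. The average over the remaining labels factorizes over the chosen edges and the chains. A chosen edge contributes
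\[
\big|\avg_{i,j}\varphi_1(i)W_{ij}\varphi_2(j)\big|\le d^{-1/2}\,(\avg\varphi_1^2)^{1/2}(\avg\varphi_2^2)^{1/2}.
\]
Here $\varphi_1$ and $\varphi_2$ are the products of the other edge weights at its two endpoints, and we used $\|W\|_2/n\le d^{-1/2}$. A chain with $\ell\ge2$ double edges and end labels $i,j$ contributes
\[
0\le n(M^\ell)_{ij}\le\|M\|_2^{\ell-2}\,\Theta_i\Theta_j,
\]
since the $i$-th row of $M$ has Euclidean norm $\Theta_i/\sqrt n$. On $\mathcal G$, the product of all these powers of $\|M\|_2$ is at most $(1+2d^{-1/4})^L\le e^2$.

Now average over the fixed labels and apply Cauchy--Schwarz. On $\mathcal G$ we obtain
\[
|\val(\pi)|\le e^2d^{-s'/2}\,(\avg\Psi^2)^{1/2}.
\]
The average is over the labelings of the core, and $\Psi$ is a product of $O(\tau)$ factors of the form $W_{ij}$, $\chi_i$ or $\Theta_i$. For each labeling, H\"older's inequality and~\eqref{eq:entries} give $\|\Psi\|_{L^2}\le(C\tau)^{C\tau}$. Since $\tau\le3L$ and $L\ge2$, this proves~\eqref{eq:val}.

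\paragraph{Conclusion.}
Combining~\eqref{eq:expand}, \eqref{eq:cum}, Step~5 and~\eqref{eq:val},
\[
\E[\mathbf 1_{\mathcal G}\Gamma_k^p]\le\sum_{s,h\ge0}L^{C(s+h+p)}\,d^{-s/64}(d/2)^{-h/6}.
\]
If $L\le d^{1/C_0}$ with $C_0$ large enough, both geometric series have ratio at most $1/2$. The sum is then at most $4L^{Cp}\le L^{C_0p}$.\qed

\subsection{Proof of Lemma~\ref{lem:gap}}\label{app:gap}

We use Minami's estimate~\cite{Minami}, in the form given in~\cite[Corollary~2.4]{CGK}. Add to a fixed real symmetric $d\times d$ matrix a diagonal matrix whose entries are independent, with densities bounded by $\varrho$. Then an interval $I$ contains at least two eigenvalues of the sum with probability at most $\frac12(\varrho\,d\,|I|)^2$.

Let $U$, $C_S$ and $Z$ refer to the original instance, and let $\widetilde Z$ refer to the perturbed one. Apply Theorem~\ref{thm:spec} to the original instance, and to the perturbed instance conditionally on $(G,g)$. Outside an event of probability $2e^{-d^a}$, its conclusions hold for both. All probabilities below are those of intersections with the event $\mathcal E=\{\|Z\|_2\le2+\varepsilon\}$, which depends only on $S$.

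\paragraph{Linearization.}
Put $\Xi=n^{-1/2}(I-UU^\top)G$, and define $\mathcal K$ by $S^\top S=\xi(1-\gamma)(1+r^2+r\mathcal K)$. Then $Z=U^\top\mathcal KU$. An orthonormal basis of the range of $\widetilde A$ is $(U+\sigma\Xi)\mathcal R$, where $\mathcal R=(I+\sigma^2\Xi^\top\Xi)^{-1/2}$. With $\mathcal F=U^\top\mathcal K\Xi$,
\[
\widetilde Z=\mathcal R\,\big(Z_1+\sigma^2\,\Xi^\top\mathcal K\Xi\big)\,\mathcal R,\qquad Z_1=Z+\sigma(\mathcal F+\mathcal F^\top).
\]
Given $S$, the columns of $\mathcal F$ are independent centered Gaussian vectors. Since $S^\top S$ is a projection, \eqref{eq:Z} shows that their common covariance is
\[
\frac{C_S(I-C_S)}{n\,\xi(1-\xi)\gamma(1-\gamma)}=\frac{1-\gamma}d\,(1+r^2+rZ)(1+\theta^2-\theta Z).
\]
Thus on $\mathcal E$, in an eigenbasis of $Z$, the entries of $\mathcal F$ are conditionally independent with variances between $1/(Cd)$ and $C/d$.

For the quadratic term, put $\mathcal K'=(I-UU^\top)\mathcal K(I-UU^\top)$. Then
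\[
\E\big[\|\Xi^\top\mathcal K\Xi\|_F^2\mid S\big]=\frac{d\,(\tr\mathcal K')^2+(d^2+d)\|\mathcal K'\|_F^2}{n^2}.
\]
We have $\|\mathcal K'\|_F\le\|\mathcal K\|_F$, and $|\tr\mathcal K'|\le|\tr\mathcal K|+3d$ on $\mathcal E$. The eigenvalues of $\mathcal K$ are affine images of the $B_{ii}$. They are i.i.d., with mean $\theta-r\in[-1,1]$ and variance $1/(\gamma(1-\gamma))\le2n/d$. Hence $\E\|\mathcal K\|_F^2$ and $\E(\tr\mathcal K)^2$ are at most $3n^2$.

It follows that the squared Frobenius norms of $\mathcal F$ and $\Xi^\top\mathcal K\Xi$ have expectation at most $Cd^2$ on $\mathcal E$. The same holds for $\Xi^\top\Xi$, by the same formula with $I$ in place of $\mathcal K$. Outside an event of probability $Cd^2\sigma^{1/4}$, all three matrices have norm at most $\sigma^{-1/8}$. In that case
\begin{align}\label{eq:lin}
\|Z_1-Z\|_2\le2\sigma^{7/8},\qquad\|\widetilde Z-Z_1\|_2\le C\sigma^{15/8}.
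\end{align}

\paragraph{Gaps.}
Condition on $S$. Cover the $2\sigma^{7/8}$-neighborhood of the spectrum of $Z$ by at most $Cd\sigma^{-5/8}$ intervals of length $2\sigma^{3/2}$, so that any two of its points at distance at most $\sigma^{3/2}$ lie in a common interval. Condition also on the off-diagonal entries of $\mathcal F$ in the eigenbasis of $Z$. Minami's estimate then applies to $Z_1$ with $\varrho=C\sqrt d/\sigma$. The probability that one of the intervals contains two eigenvalues of $Z_1$ is at most
\[
Cd\sigma^{-5/8}\cdot d^3\sigma=Cd^4\sigma^{3/8}.
\]
If this does not happen and~\eqref{eq:lin} holds, Weyl's inequality shows that the eigenvalues of $\widetilde Z$ are at least $\sigma^{3/2}/2$ apart. They lie in $\cI$, where $|\iota'|\ge1/C$. Their images $y_i$ are therefore at least $\sigma^4$ apart.

\paragraph{Weights.}
Condition on $S$ and $G$. The initial error is proportional to $v_0+\sigma g$ for a fixed unit vector $v_0$. For each unit eigenvector $u_i$ of $\widetilde Z$,
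\[
\mathbb P\big(|\langle v_0+\sigma g,u_i\rangle|\le\sigma^{3/2}\big)\le\sqrt{d\sigma}.
\]
Also $\mathbb P(\|v_0+\sigma g\|>2)\le\sigma^2$. Outside these events, $w_i\ge\sigma^3/4\ge\sigma^4$ for all $i$.

The total failure probability is at most $2e^{-d^a}+Cd^4\sigma^{1/4}$. This is at most $\sigma^{1/8}$ when $e^{-d^c}\le\sigma\le d^{-40}$.\qed

\begin{thebibliography}{99}\small
\bibitem{AC} N.~Ailon and B.~Chazelle. Approximate nearest neighbors and the fast Johnson--Lindenstrauss transform. \emph{STOC}, 2006.
\bibitem{APSSS} M.~Aizenman, R.~Peled, J.~Schenker, M.~Shamis and S.~Sodin. Matrix regularizing effects of Gaussian perturbations. \emph{Commun. Contemp. Math.}, 19, 2017.
\bibitem{AF} G.~W.~Anderson and B.~Farrell. Asymptotically liberating sequences of random unitary matrices. \emph{Adv. Math.}, 255, 2014.
\bibitem{BK1} B.~Beckermann and A.~B.~J.~Kuijlaars. Superlinear convergence of conjugate gradients. \emph{SIAM J. Numer. Anal.}, 39, 2001.
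\bibitem{BK2} B.~Beckermann and A.~B.~J.~Kuijlaars. On the sharpness of an asymptotic error estimate for conjugate gradients. \emph{BIT}, 41, 2001.
\bibitem{CDDR} S.~Chenakkod, M.~Derezi\'nski, X.~Dong and M.~Rudelson. Optimal embedding dimension for sparse subspace embeddings. \emph{STOC}, 2024.
\bibitem{CGK} J.-M.~Combes, F.~Germinet and A.~Klein. Generalized eigenvalue-counting estimates for the Anderson model. \emph{J. Stat. Phys.}, 135, 2009. arXiv:0804.3202.
\bibitem{DT} P.~Deift and T.~Trogdon. The conjugate gradient algorithm on well-conditioned Wishart matrices is almost deterministic. arXiv:1901.09007.
\bibitem{DingT} X.~Ding and T.~Trogdon. A Riemann--Hilbert approach to the perturbation theory for orthogonal polynomials: applications to numerical linear algebra and random matrix theory. arXiv:2112.12354.
\bibitem{DL} E.~Dobriban and S.~Liu. Asymptotics for sketching in least squares regression. \emph{NeurIPS}, 2019.
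\bibitem{HS} M.~R.~Hestenes and E.~Stiefel. Methods of conjugate gradients for solving linear systems. \emph{J. Res. Natl. Bur. Stand.}, 49, 1952.
\bibitem{Kunisky} D.~Kunisky. Generic MANOVA limit theorems for products of projections. Preprint, 2023.
\bibitem{LLDP} J.~Lacotte, S.~Liu, E.~Dobriban and M.~Pilanci. Optimal iterative sketching with the subsampled randomized Hadamard transform. arXiv:2002.00864.
\bibitem{LP19} J.~Lacotte and M.~Pilanci. Faster least squares optimization. arXiv:1911.02675.
\bibitem{LP} J.~Lacotte and M.~Pilanci. Optimal randomized first-order methods for least-squares problems. \emph{ICML}, 2020. arXiv:2002.09488.
\bibitem{Minami} N.~Minami. Local fluctuation of the spectrum of a multidimensional Anderson tight binding model. \emph{Comm. Math. Phys.}, 177, 1996.
\bibitem{ODonnell} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
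\bibitem{PT} E.~Paquette and T.~Trogdon. Universality for the conjugate gradient and MINRES algorithms on sample covariance matrices. arXiv:2007.00640.
\bibitem{PW} M.~Pilanci and M.~J.~Wainwright. Iterative Hessian sketch: fast and accurate solution approximation for constrained least-squares. \emph{J. Mach. Learn. Res.}, 17, 2016.
\bibitem{Rakhmanov} E.~A.~Rakhmanov. Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. \emph{Sb. Math.}, 187, 1996.
\bibitem{Szego} G.~Szeg\H{o}. \emph{Orthogonal Polynomials}. American Mathematical Society, 4th edition, 1975.
\bibitem{Tropp} J.~A.~Tropp. Improved analysis of the subsampled randomized Hadamard transform. \emph{Adv. Adapt. Data Anal.}, 3, 2011.
\bibitem{Wachter} K.~W.~Wachter. The limiting empirical measure of multiple discriminant ratios. \emph{Ann. Statist.}, 8, 1980.
\bibitem{Yang} Y.~Yang. Subspace embeddings with the rerandomized SRHT. arXiv:2609.13946, 2026.
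\end{thebibliography}

\end{document}
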